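\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NRWE}{\mathrm{NRWE}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\bf Signing Regression Bias in a Convex World}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a treatment and an outcome are both convex in the control variables, but the regression adjusts for these variables linearly. It is natural to expect an upward bias. This is known to be correct for one control and for Gaussian controls. We ask which other distributions of the controls justify it. For independent controls with lighter than exponential tails, there are none: the sign rule characterizes the Gaussian distribution. With bounded controls the convex hull of the support must be a simplex, and a dummy control must be fully interacted. In contrast, the rule holds for every Gaussian scale mixture, where we obtain a sharp lower bound on the bias. It also holds for independent heavy-tailed controls whose Yitzhaki weights satisfy a convexity condition. These results extend Hu's Gaussian correlation inequality for convex functions to non-Gaussian distributions in every dimension.
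\end{abstract}

\section{Introduction}
Empirical researchers routinely enter control variables linearly without believing that their effects are linear. The estimate can still be informative if the direction of the resulting error is known. Consider a study of the effect of training expenditure on firm revenue that controls for employment and capital. If both expenditure and revenue accelerate with the size of the firm, a linear fit will understate both for the largest firms. The regression then seems bound to credit training with some of the omitted curvature, and its coefficient would be an upper bound on the effect.

\citet{K} supplies the objects needed to examine this argument. He decomposes the coefficient on a treatment $T$ into a shrunken average derivative, the Naive Regression-Weighted Effect (NRWE), and a misspecification bias. The bias is proportional to $\cov(Y,\Delta(X))$, where $\Delta(X)$ is the error in the linear approximation to $\E[T|X]$. He suggests, as a heuristic, that this covariance is nonnegative when the controls raise the treatment and the outcome in a convex way. We call this the \emph{convex sign rule} and ask: for which distributions of the controls is it a theorem? The question is useful because the distribution of the controls can be studied without a model of the treatment or the outcome.

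We first show that the rule is very restrictive once there are two controls. It requires every dummy to be fully interacted (Proposition~\ref{p:dummy}). If the controls are bounded, it requires the convex hull of their support to be a simplex (Proposition~\ref{p:simplex}). If they are independent and have everywhere finite moment generating functions, it holds if and only if they are Gaussian (Proposition~\ref{p:gauss}).

We then show that the rule is nevertheless not specific to the Gaussian distribution. It survives multiplication of the centered controls by any independent common scale, and dispersion in the scale produces a sharp lower bound on the bias (Proposition~\ref{p:scale}). This covers the multivariate Student and Laplace distributions. The rule also holds for independent controls if, for each of them, the square root of the ratio of its Yitzhaki weight to its density is convex (Proposition~\ref{p:indep}). This covers independent Student and inverse gamma controls.

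The reading of regression coefficients as weighted average effects goes back to \citet{Y} and \citet{AK}. \citet{BBMT} and \citet{GHK} stress its dependence on how the controls are specified. Closer to our question, \citet{V} signs the bias from \emph{omitted} confounders under monotonicity. There, independence of the confounders is enough, because increasing functions of independent variables are nonnegatively correlated \citep{EPW}. Our results show that independence has no such power when the confounders are included and only their curvature is omitted.

The closest antecedents are in probability theory. For Gaussian controls, the sign rule is the inequality of \citet{Hu}, which was reproved by \citet{Ha} and quantified for even functions by \citet{DNS}. \citet{BHS} prove it for every distribution on the line and ask what happens for product measures. Their multivariate results replace convexity by other hypotheses, such as constant and matching signs for all second partial derivatives, or symmetry in each coordinate. We keep the full class of convex functions. To our knowledge, Propositions~\ref{p:scale} and~\ref{p:indep} give the first non-Gaussian multivariate densities for which Hu's inequality holds on that class, and Proposition~\ref{p:gauss} settles the product case under light tails.

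Throughout, we work with population regressions. All proofs are in the Appendix.

\section{The Case of One Control}
For a square-integrable random vector $X$ and a function $f$ with $\E f(X)^2<\infty$, let $f^\perp$ be the residual from projecting $f(X)$ on a constant and $X$. Define
\[
Q_X(f,g)=\E[f^\perp g^\perp].
\]
If $X$ has a nonsingular covariance matrix $\Sigma$, then
\begin{equation}\label{e:Q}
Q_X(f,g)=\cov(f(X),g(X))-\cov(X,f(X))'\,\Sigma^{-1}\cov(X,g(X)).
\end{equation}

Suppose that $X$ is scalar. Take three independent copies $X^{(1)},X^{(2)},X^{(3)}$, and let $D_f$ be the determinant with rows $(1,X^{(k)},f(X^{(k)}))$. Expanding the determinants gives
\[
Q_X(f,g)=\frac{\E[D_fD_g]}{6\,\var(X)} .
\]
When $f$ is convex, the ordering of the three points determines the sign of $D_f$. Hence $Q_X(f,g)\ge0$ for convex $f$ and $g$, whatever the distribution of $X$. This is the argument of \citet[Theorem~1.2]{BHS}; the uniform case is due to \citet{L}. It relies on the ordering of the real line, which has no counterpart with several controls.

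\section{The Convex Sign Rule and Multivariate Regression}
Let $X\in\R^d$ have a nonsingular covariance matrix, and let $T$ and $Y$ have finite variances. Write
\[
\mu(x)=\E[T|X=x],\qquad \psi(x)=\E[Y|X=x],\qquad \Delta=\mu^\perp,\qquad v=\E[\var(T|X)]>0 .
\]
Let $\beta$ be the coefficient on $T$ in the regression of $Y$ on a constant, $T$ and $X$. We take
\[
\NRWE=\cov(Y,T-\mu(X))/v
\]
as the definition of the NRWE. Under regularity conditions it is a positively weighted average of $\partial_t\E[Y|T=t,X]$ \citep[Proposition~1]{K}. The decomposition in that proposition, which follows from the Frisch--Waugh--Lovell theorem, reads
\begin{equation}\label{e:dec}
\beta=\underbrace{\frac{v}{v+\var(\Delta)}\,\NRWE}_{\text{Attenuated effect}}
+\underbrace{\frac{Q_X(\mu,\psi)}{v+\var(\Delta)}}_{\text{Misspecification bias}},
\end{equation}
since $\cov(Y,\Delta)=Q_X(\mu,\psi)$. The two distortions can be combined. Put $\gamma=\psi-\NRWE\cdot\mu$. In a partially linear model, $\gamma$ is the direct contribution of the controls to the outcome. Since $\var(\Delta)=Q_X(\mu,\mu)$,
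\begin{equation}\label{e:total}
\beta-\NRWE=\frac{Q_X(\mu,\gamma)}{v+\var(\Delta)} .
\end{equation}

We say that $X$ \emph{obeys the convex sign rule} if $Q_X(f,g)\ge0$ for all convex $f,g:\R^d\to\R$ with $\E f(X)^2,\E g(X)^2<\infty$. The property is invariant under invertible affine transformations of $X$. It is exactly what is needed to sign either bias.

\begin{prop}[Meaning of the Rule]\label{p:meaning}
If $X$ obeys the convex sign rule, then $\cov(Y,\Delta)\ge0$ whenever $\mu$ and $\psi$ are convex, and $\beta\ge\NRWE$ whenever $\mu$ and $\gamma$ are convex. If it does not, then for every $b<0$ there are smooth convex functions $\mu$ and $\gamma$, strictly increasing in every control, such that the model
\[
T=\mu(X)+\nu,\qquad Y=\gamma(X)+\epsilon,
\]
with standard normal errors independent of each other and of $X$, has $\NRWE=0$ and $\beta=b$.
\end{prop}

In particular, adding monotonicity to convexity never rescues the rule.

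\subsection{When the Rule Fails}
We begin with a regression that contains a dummy variable.

\begin{prop}[Dummy Controls]\label{p:dummy}
Suppose that $X_1\in\{0,1\}$. Then $X$ obeys the convex sign rule if and only if both of the following hold:
\begin{enumerate}
\item[(a)] every product $X_1X_j$ is almost surely an affine function of $X$;
\item[(b)] the conditional distributions of $X$ given $X_1=0$ and given $X_1=1$ obey the rule.
\end{enumerate}
\end{prop}

Condition (a) says that the controls are fully interacted with the dummy. For example, with a gender dummy and years of schooling as controls, the rule fails as long as schooling varies within both groups. Adding their interaction restores it for every distribution of schooling, because each group then has a single control.

The next obstruction depends only on the shape of the support.

\begin{prop}[Bounded Controls]\label{p:simplex}
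If $X$ is bounded and obeys the convex sign rule, then the convex hull of its support is a simplex. Conversely, suppose that the convex hull of a compact set $C$ is a $d$-dimensional simplex and that $C$ contains an interior point of this simplex. Then $C$ is the support of a distribution that obeys the rule.
\end{prop}

An interval is a simplex, so there is no restriction when $d=1$. When $d\ge2$, no distribution whose support is a box or an ellipsoid obeys the rule. The reason is that curvature near one corner of the support tilts the fitted plane, and the tilt makes the residual negative at some other corner. Only a simplex has few enough corners to avoid this.

One might hope that unbounded, independent controls behave better. Under light tails, they do so in only one case.

\begin{prop}[A Characterization of Gaussian Controls]\label{p:gauss}
Let $d\ge2$. Suppose that the components of $X$ are independent and that $\E e^{\theta X_j}<\infty$ for all $j$ and all $\theta\in\R$. Then $X$ obeys the convex sign rule if and only if it is Gaussian.
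\end{prop}

No symmetry, smoothness or regularity of the tails is assumed. The proof uses two convex functions, each curved far in the tail of one control and slightly tilted toward the other. The rule then forces the cumulant generating functions to be exactly quadratic.

\subsection{When the Rule Holds}
Many controls share a scale. The employment and capital of a firm, for instance, may both be more dispersed in a more volatile market. Such dependence works in favor of the rule. For convex $f$, define the Jensen gap
\[
J(f)=\E f(X)-f(\E X)\ge0 ,
\]
which is zero only if $f(X)$ is almost surely affine in $X$.

\begin{prop}[Controls with a Common Scale]\label{p:scale}
Let $Z$ have mean zero and obey the convex sign rule. Let $S\ge0$ be independent of $Z$, with $0<\E S^2<\infty$, and let $X=m+SZ$ for a fixed $m\in\R^d$. Then, for all square-integrable convex $f$ and $g$,
\begin{equation}\label{e:scale}
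Q_X(f,g)\ \ge\ \frac{\var(S)}{(\E S)^2}\,J(f)\,J(g).
\end{equation}
The constant is sharp for every distribution of $S$: equality holds when $Z$ is standard Gaussian, $d\ge2$, $f(x)=|x_1-m_1|$ and $g(x)=|x_2-m_2|$.
\end{prop}

Taking $Z$ Gaussian shows that every Gaussian scale mixture obeys the rule. The constant equals $\pi/2-1$ for the multivariate Student distribution with three degrees of freedom, and $4/\pi-1$ for the multivariate Laplace distribution, in which $S^2$ is exponential. It does not depend on the number of controls.

The result does not follow by applying Hu's inequality conditionally on $S$. The regression does not observe $S$, so it fits one slope to all scales, and the errors in that slope for $f$ and for $g$ can point in opposite directions. The proof instead compares scales along each ray from $m$.

\begin{remark}
Elliptical symmetry is not sufficient, since the uniform distribution on a ball fails by Proposition~\ref{p:simplex}. It also matters that the scale is shared. Let $S$ take two positive values and let $Z$ be standard Gaussian with $d\ge2$. Then $SZ$ obeys the rule. If each coordinate receives its own independent copy of $S$, the marginals and the covariance matrix are unchanged, but the rule fails by Proposition~\ref{p:gauss}. Hu's inequality therefore differs from the Gaussian correlation inequality for symmetric convex sets, which extends to all products of Gaussian mixtures \citep{ENT}.
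\end{remark}

We now return to independent controls and allow heavy tails. The relevant objects turn out to be the weights of \citet{Y}, computed for the controls rather than for the treatment:
\[
w_j(t)=\frac{\E[(X_j-\E X_j)\,\mathbf 1\{X_j>t\}]}{\var(X_j)} .
\]

\begin{assumption}\label{a:w}
The components of $X$ are independent and have finite variances. Each $X_j$ has a density $p_j$ that is positive and continuous on an open interval $I_j$ and zero elsewhere. The function $\sqrt{w_j/p_j}$ is convex on $I_j$.
\end{assumption}

\begin{prop}[Independent Heavy-Tailed Controls]\label{p:indep}
Under Assumption~\ref{a:w}, $X$ obeys the convex sign rule.
\end{prop}

The ratio $w_j/p_j$ measures how much a regression on $X_j$ emphasizes a value relative to its frequency. It is constant for a Gaussian variable. It is proportional to $k+t^2$ for a Student variable with $k>2$ degrees of freedom, and to $t^2$ for an inverse gamma variable with shape above two. These distributions can be combined freely, so skewed controls and controls with infinite third moments are allowed. In particular, the tail condition in Proposition~\ref{p:gauss} cannot be dropped.

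Combining Propositions~\ref{p:scale} and~\ref{p:indep} with \eqref{e:total} gives a one-sided bound on the NRWE.

\begin{corollary}\label{c:bound}
Let $X=m+SAU$, where $A$ is an invertible matrix, $U$ has mean zero and satisfies Assumption~\ref{a:w}, and $S\ge0$ is independent of $U$ with $0<\E S^2<\infty$. If $\mu$ and $\gamma$ are convex, then
\[
\NRWE\ \le\ \beta-\frac{\var(S)}{(\E S)^2}\cdot\frac{J(\mu)\,J(\gamma)}{v+\var(\Delta)} .
\]
\end{corollary}

In these designs a negative coefficient certifies a negative weighted effect. Moreover, if $S$ is not constant, convex confounding can never cancel: $\beta=\NRWE$ only if $\mu(X)$ or $\gamma(X)$ is affine in $X$.

\subsection{Numerical Illustration}
Take two uncorrelated controls, standardized to have mean zero and variance one, and let
\[
T=(X_1+X_2)^2+\nu,\qquad Y=(X_1-X_2)^2+\epsilon,
\]
with independent standard normal errors. The treatment has no effect. Suppose that the distribution of $X$ is invariant under sign changes and under exchange of the coordinates, and write $a=\E X_1^4$ and $b=\E X_1^2X_2^2$. Then \eqref{e:total} gives
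\[
\beta=\frac{2a-2b-4}{2a+6b-3}.
\]
Table~\ref{t:1} holds both equations fixed and changes only the distribution of the controls.

\begin{table}[ht]
\centering
\begin{tabular}{lccrrc}
\toprule
Controls & $a$ & $b$ & $\cov(Y,\Delta)$ & $\beta$ & Proposition\\
\midrule
Independent fair dummies & $1$ & $1$ & $-4$ & $-0.800$ & \ref{p:dummy}\\
Uniform on a square & $9/5$ & $1$ & $-12/5$ & $-0.364$ & \ref{p:simplex}\\
Uniform on a disc & $2$ & $2/3$ & $-4/3$ & $-0.267$ & \ref{p:simplex}\\
Gaussian & $3$ & $1$ & $0$ & $0.000$ & \ref{p:gauss}\\
Bivariate Student $t_6$ & $6$ & $2$ & $4$ & $0.190$ & \ref{p:scale}\\
Independent Student $t_6$ & $6$ & $1$ & $6$ & $0.400$ & \ref{p:indep}\\
\bottomrule
\end{tabular}
\caption{Population coefficients, computed in closed form. The NRWE is zero in every row.}\label{t:1}
\end{table}

In the first three rows, convex confounding biases the coefficient downward. Adding a large multiple of $X_1+X_2$ to both equations makes them increasing on the support and leaves $\beta$ unchanged. The Gaussian design lies exactly on the boundary, and the two heavy-tailed designs have the expected sign.

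\section{Conclusion}
With one control, convexity is enough to sign the bias from linear adjustment. With several, an argument from convexity also needs an assumption on how the controls are distributed. Gaussian scale mixtures and the heavy-tailed designs of Assumption~\ref{a:w} support the argument. Uninteracted dummies, rectangular supports and independent light-tailed non-Gaussian controls do not. A researcher who reports a coefficient as an upper bound on these grounds should therefore describe the joint distribution of the controls, or restrict the two functions further.

We have not found a single criterion that covers all distributions. In particular, Assumption~\ref{a:w} is only shown to be sufficient, and independent controls with intermediate tails, such as Laplace or lognormal controls, remain an open case.

\newpage
\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{p:meaning}}\label{s:approx}
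The first claim follows from \eqref{e:dec} and \eqref{e:total}. For the second we need an approximation that is also used later.

Let $\mathcal C$ be the class of smooth convex functions whose derivatives of every positive order are bounded. A square-integrable convex $f$ is the increasing limit of maxima of finitely many of its supporting affine functions. The convergence also holds in $L^2$, by dominated convergence. Each such maximum is Lipschitz, so mollification approximates it uniformly by elements of $\mathcal C$. Since $Q_X$ is continuous on $L^2\times L^2$, it suffices to check the rule on $\mathcal C$.

If the rule fails, choose $f,g\in\mathcal C$ with $Q_X(f,g)<0$. Adding a large multiple of $\sum_jx_j$ makes both strictly increasing and does not change their residuals. Take $\mu=f$ and $\gamma=cg$ with $c>0$. Then $\NRWE=0$ and $\beta=c\,Q_X(f,g)/(1+Q_X(f,f))$, which takes every negative value as $c$ varies. \qed

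\subsection{Proof of Proposition \ref{p:dummy}: Dummy Controls}
Suppose that the rule holds. The function
\[
x\mapsto\big(x_j+M-K(1-x_1)\big)_+-Mx_1
\]
is convex. Evaluated at $X$, it converges in $L^2$ to $X_1\max(X_j,-M)$ as $K\to\infty$, and this converges to $X_1X_j$ as $M\to\infty$. Replacing the term $x_j$ by $-x_j$ shows that $-X_1X_j$ is also an $L^2$ limit of convex functions. Hence
\[
0\le Q_X(x_1x_j,-x_1x_j)=-\E\big[((x_1x_j)^\perp)^2\big],
\]
which is (a).

Now assume (a). The space of affine functions of $X$ is then closed under multiplication by $X_1$ and by $1-X_1$, so the projection can be computed separately in the two groups. Writing $Q_0,Q_1$ for the forms of the two conditional distributions,
\[
Q_X=\pr(X_1=0)\,Q_0+\pr(X_1=1)\,Q_1 .
\]
Thus (b) implies the rule. Conversely, write $X_1X=\ell(X)$ for an affine map $\ell$. For convex $f$, the function $f\circ\ell$ is convex, agrees with $f$ in group 1, and is constant in group 0. Therefore $Q_X(f\circ\ell,g\circ\ell)=\pr(X_1=1)\,Q_1(f,g)$, and the rule for $X$ implies the rule in group 1. Group 0 is treated in the same way. \qed

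\subsection{Proof of Proposition \ref{p:simplex}: Bounded Controls}
\emph{Necessity.} Normalize so that $\E X=0$ and $\Sigma=I$. Let $K$ be the convex hull of the support, and let $y\ne z$ be exposed points of $K$. Both belong to the support. Choose an affine function $\ell_y$ that vanishes at $y$ and is negative on $K\setminus\{y\}$, and choose $\ell_z$ likewise. Put $f_\varepsilon=(\ell_y+\varepsilon)_+$ and $g_\varepsilon=(\ell_z+\varepsilon)_+$.

These functions have positive means. As $\varepsilon\downarrow0$, the subsets of $K$ on which they are positive shrink to $y$ and to $z$. Hence $f_\varepsilon g_\varepsilon=0$ on $K$ for small $\varepsilon$, and \eqref{e:Q} gives
\[
\frac{Q_X(f_\varepsilon,g_\varepsilon)}{\E f_\varepsilon(X)\,\E g_\varepsilon(X)}\longrightarrow-(1+y'z).
\]
So the vectors $(1,y)\in\R^{d+1}$, with $y$ exposed, have pairwise nonpositive inner products.

These vectors are linearly independent. Indeed, a dependence could be written as $\sum_ia_i(1,y_i)=\sum_kb_k(1,z_k)$, with positive coefficients and with the $y_i$ distinct from the $z_k$. The inner product of the two sides is nonpositive, so both sides vanish, which the first coordinate rules out. Thus $K$ has at most $d+1$ exposed points. A compact convex set is the closed convex hull of its exposed points \citep[Section~18]{R}, and $K$ has nonempty interior. Hence $K$ is a simplex.

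\medskip\noindent
\emph{The converse.} Let $K$ be the simplex, and let $\rho$ be a probability measure with support $C$. The vertices of $K$ belong to $C$. Draw $X$ from $\rho$ with probability $\varepsilon$, and uniformly from the vertices otherwise.

For convex $f$, let $F$ be the affine interpolant of $f$ at the vertices, minus $f$. Then $F$ is concave, nonnegative on $K$ and zero at the vertices. Define $G$ from $g$ in the same way, so that $Q_X(f,g)=Q_X(F,G)$. Write $\bar F,\bar G$ for their maxima on $K$.

Let $b(x)$ be the smallest barycentric coordinate of $x\in K$. For any $y\in K$ we can write $x=b(x)y+(1-b(x))z$ with $z\in K$. Concavity gives $F\ge b\bar F$ and $G\ge b\bar G$, so
\[
\E[F(X)G(X)]\ge\varepsilon\bar F\bar G\int b^2\,d\rho .
\]
An affine $\ell$ with $\E\ell(X)^2=1$ satisfies $\ell^2\le(d+1)/(1-\varepsilon)$ at the vertices, and hence on $K$. Since $\E[F(X)\ell(X)]=\varepsilon\int F\ell\,d\rho$, the projection of $F(X)$ on the affine functions has norm at most $\varepsilon\bar F\sqrt{(d+1)/(1-\varepsilon)}$. The same holds for $G$. Therefore
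\[
Q_X(f,g)\ge\varepsilon\bar F\bar G\left(\int b^2\,d\rho-\frac{\varepsilon(d+1)}{1-\varepsilon}\right).
\]
The integral is positive because $C$ meets the interior of $K$. The rule therefore holds for all small $\varepsilon>0$. \qed

\subsection{Proof of Proposition \ref{p:gauss}: Characterization of Gaussian Controls}
That Gaussian vectors obey the rule is the theorem of \citet{Hu}; it is also a case of Proposition~\ref{p:indep}. Suppose conversely that the rule holds. By independence, the residual of a function of two controls does not change when the other controls are dropped. We may therefore take $d=2$, with both components standardized.

If both were bounded, the convex hull of the support would be a rectangle, contradicting Proposition~\ref{p:simplex}. After relabeling and changing sign, assume that $X_1$ is unbounded above. Write $W=X_2$ and
\[
\Lambda_1(\lambda)=\log\E e^{\lambda X_1},\qquad \Lambda(\theta)=\log\E e^{\theta W}\ge0,\qquad c(t)=\E(W-t)_+ .
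\]

\medskip\noindent
\emph{Step 1: an inequality for $W$.} We show that, for all $a,\theta\in\R$ and every $t$ that is not an atom of $W$,
\begin{equation}\label{e:star}
\E\big[e^{\theta W-\Lambda(\theta)}(W+a-t)_+\big]\ \ge\ c(t)+a\,\pr(W>t)+\Lambda'(\theta)\,\E[W(W-t)_+].
\end{equation}
Since $\Lambda_1'(\lambda)\to\infty$ and $\int_1^\infty\Lambda_1''/(\Lambda_1')^2=1/\Lambda_1'(1)<\infty$, there are $\lambda_n\to\infty$ such that $s_n=\Lambda_1'(\lambda_n)\to\infty$ and $\Lambda_1''(\lambda_n)/s_n^2\to0$. Consider the convex functions
\[
f_n(x)=e^{\lambda_nx_1-\Lambda_1(\lambda_n)+\theta x_2-\Lambda(\theta)},\qquad g_n(x)=(x_2+ax_1/s_n-t)_+ .
\]
We have $\E f_n=1$, $\E[X_1f_n]=s_n$ and $\E[Wf_n]=\Lambda'(\theta)$. The rule therefore says
\[
\E[f_ng_n]\ge\E g_n+s_n\E[X_1g_n]+\Lambda'(\theta)\,\E[Wg_n].
\]
Under the probability measure with density $f_n$, the variable $X_1/s_n$ has mean one and variance tending to zero. So the left side converges to the left side of \eqref{e:star}. On the right, $g_n(X)\to(W-t)_+$ in $L^2$, and
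\[
s_n\E[X_1g_n]=\E\big[X_1s_n\big(g_n(X)-(W-t)_+\big)\big]\longrightarrow a\,\pr(W>t)
\]
by dominated convergence, with dominating variable $|a|X_1^2$. This proves \eqref{e:star}.

\medskip\noindent
\emph{Step 2: $W$ is unbounded.} Otherwise let $l<0<r$ be the endpoints of its support. Take $a=-l$ and a non-atom $t\in(0,r)$, and let $\theta\to-\infty$. The tilted distribution concentrates at $l$, so the left side of \eqref{e:star} tends to zero and $\Lambda'(\theta)\to l$. The limit of the right side is at least $|l|\,\pr(W>t)\,(1-r(r-t))$. This is positive for $t$ near $r$, a contradiction. Changing the sign of $W$ if necessary, assume that $W$ is unbounded above.

\medskip\noindent
\emph{Step 3: a choice of $t$.} For $\lambda\ge1$, the function $u\mapsto e^{\lambda u}c(u)$ is positive and continuous, and it vanishes at $\pm\infty$. Let $t=t_\lambda$ maximize it, so that
\begin{equation}\label{e:touch}
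c(u)\le c(t)\,e^{-\lambda(u-t)}\quad\text{for all }u .
\end{equation}
Comparing one-sided derivatives at $t$ gives $\pr(W\ge t)\le\lambda c(t)\le\pr(W>t)$. Thus $t$ is not an atom. Using also $\E[W(W-t)_+]=t\,c(t)+2\int_t^\infty c(u)\,du$, we obtain
\begin{equation}\label{e:two}
\pr(W>t)=\lambda c(t),\qquad \big|\E[W(W-t)_+]-t\,c(t)\big|\le 2c(t)/\lambda .
\end{equation}
Moreover $t_\lambda\to\infty$ as $\lambda\to\infty$. To see this, fix $u$. If $t\le u-1$, then \eqref{e:touch} and $c(t)\le c(u)+u-t$ give $c(u)\le(c(u)+1)e^{-\lambda}$, which is false for large $\lambda$.

\medskip\noindent
\emph{Step 4: $\Lambda$ is quadratic.} Fix $\theta$ and let $\lambda\ge\max(1,2|\theta|)$. Taylor's formula gives
\[
e^{\theta y}y_+\le e^{|\theta|y}y_+=y_++\int_0^\infty(2|\theta|+\theta^2z)\,e^{|\theta|z}\,(y-z)_+\,dz .
\]
Apply this with $y=W+a-t$, take expectations, and use \eqref{e:touch} and $\Lambda\ge0$. The left side of \eqref{e:star} is then at most
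\[
c(t)\,e^{\theta(t-a)+\lambda a}\left(1+\frac{2|\theta|}{\lambda-|\theta|}+\frac{\theta^2}{(\lambda-|\theta|)^2}\right)\le4\,c(t)\,e^{\theta t+(\lambda-\theta)a}.
\]
Choose $a=-\theta t/(\lambda-\theta)$, which makes the exponent zero. Substituting \eqref{e:two} into \eqref{e:star} and dividing by $c(t)$ gives
\[
t_\lambda\left(\Lambda'(\theta)-\frac{\lambda\theta}{\lambda-\theta}\right)\le3+\frac{2|\Lambda'(\theta)|}{\lambda}.
\]
Letting $\lambda\to\infty$ yields $\Lambda'(\theta)\le\theta$ for every real $\theta$.

In particular $\Lambda'(\theta)\to-\infty$ as $\theta\to-\infty$, so $W$ is also unbounded below. The same argument therefore applies to $(X_1,-W)$ and gives $\Lambda'(\theta)\ge\theta$ for every $\theta$. Hence $W$ is standard normal. As $W$ is unbounded above, we can exchange the roles of the two controls, and $X_1$ is standard normal as well. \qed

\subsection{Proof of Proposition \ref{p:scale}: A Common Scale}
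Translating, rescaling $S$ and $Z$, and subtracting constants, we may assume that $m=0$, $\E S^2=1$ and $f(0)=g(0)=0$. Then $X$ and $Z$ have the same covariance matrix, and $J(f)=\E f(X)$. The approximation in Section~\ref{s:approx} converges both in $L^2$ and pointwise, so we may assume that $f$ and $g$ are Lipschitz. Define
\[
F(z)=\E[S\,f(Sz)],\qquad G(z)=\E[S\,g(Sz)].
\]
These functions are convex and Lipschitz. We use twice Chebyshev's inequality that nondecreasing functions of one random variable are nonnegatively correlated.

First, fix $z$. By convexity, $f(sz)/s$ and $g(sz)/s$ are nondecreasing in $s>0$. Chebyshev's inequality under the probability measure $S^2\,d\pr$ gives
\[
\E[f(Sz)\,g(Sz)]\ge F(z)\,G(z).
\]
Also $\E[Xf(X)]=\E[ZF(Z)]$, and likewise for $g$. Thus $F$ and $G$ have the same regression slopes on $Z$ as $f$ and $g$ have on $X$. It follows that
\begin{equation}\label{e:red}
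Q_X(f,g)\ge Q_Z(F,G)+\E F(Z)\,\E G(Z)-J(f)J(g).
\end{equation}

Second, put $k(s)=\E f(sZ)$. This function is convex with $k(0)=0$, so $k(s)/s$ is nondecreasing. Apply Chebyshev's inequality to $s$ and $k(s)/s$ under the probability measure $S\,d\pr/\E S$:
\[
\frac{\E[S\,k(S)]}{\E S}\ge\frac{\E S^2}{\E S}\cdot\frac{\E k(S)}{\E S}.
\]
That is, $\E F(Z)\ge J(f)/\E S\ge0$, and similarly $\E G(Z)\ge J(g)/\E S\ge0$. Since $Q_Z(F,G)\ge0$, \eqref{e:red} gives
\[
Q_X(f,g)\ge\big((\E S)^{-2}-1\big)J(f)J(g),
\]
which is \eqref{e:scale}. In the stated example the regression slopes vanish by symmetry, and both sides of \eqref{e:scale} equal $(2/\pi)\var(S)$. \qed

\subsection{Proof of Proposition \ref{p:indep}: Independent Heavy-Tailed Controls}
The proof interpolates along a Markov semigroup, as in the Gaussian argument of \citet{Hu}. We use the diffusion with linear drift and a prescribed stationary density \citep{BSS}. Assumption~\ref{a:w} makes it preserve convexity, which we verify on the Euler scheme in the manner of \citet{P}.

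Center the controls and put $v_j=\var(X_j)$, $\tau_j=v_jw_j/p_j$ and $\sigma_j=\sqrt{\tau_j}$. The function $\tau_j$ is known as the Stein kernel of $X_j$, and we regard it as a function of $x_j$. Let $p=\prod_jp_j$ and $\av{\varphi}=\int\varphi\,p\,dx$. Subscripts on $f$, $g$, $u$ and $\chi$ denote partial derivatives.

By Section~\ref{s:approx} we may take $f,g\in\mathcal C$, with $\av f=0$ and with first partial derivatives bounded by some $L$. The definition of $\tau_j$ and integration by parts give
\begin{equation}\label{e:stein}
\partial_j(\tau_jp)=-x_jp,\qquad\av{\tau_j}=v_j,\qquad\av{\tau_jf_j}=\av{x_jf}.
\end{equation}
We must show that
\begin{equation}\label{e:goal}
\av{fg}\ge\sum_j\av{x_jf}\av{x_jg}/v_j .
\end{equation}
In Steps 1--3 we assume in addition that each $I_j=\R$ and that each $\sigma_j$ is smooth with bounded derivatives of every positive order. Step 4 removes this assumption.

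\medskip\noindent
\emph{Step 1: a convex interpolation.} Let $U^x$ solve
\[
dU_j=-U_j\,dt+\sqrt2\,\sigma_j(U_j)\,dB_j,\qquad U(0)=x,
\]
with independent Brownian motions $B_j$, and set $u(t,x)=e^t\,\E g(U^x(t))$. We use the following standard facts, valid when the coefficients and $g$ are smooth with bounded derivatives of every positive order \citep{Ku,KP}. The function $u$ is smooth, it can be differentiated in $x$ under the expectation, and it satisfies the backward equation
\begin{equation}\label{e:back}
\partial_tu=u+\sum_j(\tau_ju_{jj}-x_ju_j).
\end{equation}
Also, the Euler scheme converges to $U^x(t)$ in $L^2$.

The coordinate $U_j$ depends on $x$ only through $x_j$, and $e^t\,\partial U_j/\partial x_j$ is the stochastic exponential of $\sqrt2\int\sigma_j'(U_j)\,dB_j$. It is positive with mean one, so $|u_j|\le L$ at all times.

Next, $u(t,\cdot)$ is convex. Let $\varphi$ be convex and Lipschitz, and let $\xi$ be a standard Gaussian vector. The function $(y,s)\mapsto\E\varphi(y_1+s_1\xi_1,\dots,y_d+s_d\xi_d)$ is jointly convex and even in each $s_j$. It is therefore nondecreasing in each $s_j\ge0$. It remains convex after the substitution $y=(1-\delta)x$, $s_j=\sqrt{2\delta}\,\sigma_j(x_j)$, because each $\sigma_j$ is convex and nonnegative. So an Euler step of length $\delta$ preserves the class of convex Lipschitz functions, and convexity passes to the limit.

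\medskip\noindent
\emph{Step 2: a monotone quantity.} We show that
\[
A(t)=\sum_i\av{\tau_if_iu_i(t)}
\]
is nonincreasing. Differentiating \eqref{e:back} in $x_i$ gives $\partial_tu_i=\sum_j(\tau_ju_{ijj}-x_ju_{ij})+\tau_i'u_{ii}$. By \eqref{e:stein}, this is equivalent to
\begin{equation}\label{e:div}
\tau_i\,p\,\partial_tu_i=\sum_j\partial_j(\tau_i\tau_j\,p\,u_{ij}).
\end{equation}
Let $\chi(x)=\zeta(x/R)$, where $R\ge1$ and $\zeta:\R^d\to[0,1]$ is smooth, compactly supported and equal to one on the unit ball. Since $\sigma_j$ grows at most linearly, $\sigma_j|\chi_j|\le C\,\mathbf 1\{|x|\ge R\}$ with $C$ independent of $R$. Hence
\[
\varepsilon_R:=\sum_{i,j}\av{\tau_i\tau_j\chi_j^2}\longrightarrow0\quad\text{as }R\to\infty .
\]
Put $H_R(t)=\sum_{i,j}\av{\chi^2\tau_i\tau_ju_{ij}^2}$. Multiply \eqref{e:div} by $\chi^2u_i$, sum over $i$, integrate by parts and apply Cauchy--Schwarz:
\[
\frac12\frac{d}{dt}\sum_i\av{\chi^2\tau_iu_i^2}\le-H_R+2L\sqrt{\varepsilon_RH_R}\le-\frac12H_R+2L^2\varepsilon_R .
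\]
Therefore
\begin{equation}\label{e:energy}
\int_0^tH_R(s)\,ds\le L^2\sum_iv_i+4L^2\varepsilon_R\,t .
\end{equation}
Multiplying \eqref{e:div} by $\chi^2f_i$ instead gives
\[
\frac{d}{dt}\sum_i\av{\chi^2\tau_if_iu_i}\le-\Big\langle\chi^2\sum_{i,j}\tau_i\tau_jf_{ij}u_{ij}\Big\rangle+2L\sqrt{\varepsilon_RH_R}.
\]
The inner sum is nonnegative, since it is the trace of the product of the positive semidefinite matrices $(\sigma_if_{ij}\sigma_j)$ and $(\sigma_iu_{ij}\sigma_j)$. Integrate over a bounded time interval and let $R\to\infty$. The last term vanishes by \eqref{e:energy}, so $A$ is nonincreasing. Applying this conclusion to $f=\pm x_i$ also shows that
\begin{equation}\label{e:cons}
\av{\tau_iu_i(t)}=\av{\tau_ig_i}=\av{x_ig}\quad\text{for all }t .
\end{equation}

\medskip\noindent
\emph{Step 3: the two sides of \eqref{e:goal}.} By Fatou's lemma and \eqref{e:energy}, $\int_0^\infty\sum_{i,j}\av{\tau_i\tau_ju_{ij}^2}\,dt<\infty$. The weights $\tau_i\tau_jp$ are continuous and positive. So there are $t_n\to\infty$ with $\nabla u_i(t_n)\to0$ in $L^2_{\rm loc}$ for every $i$. By the Poincar\'e inequality on balls and the bound $|u_i|\le L$, each $u_i(t_n)$ converges along a subsequence to a constant, in $L^2_{\rm loc}$ and hence in $L^1(\tau_ip\,dx)$. By \eqref{e:cons} the constant is $\av{x_ig}/v_i$. Since $A$ is nonincreasing,
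\begin{equation}\label{e:low}
A(t)\ge\sum_i\av{x_if}\av{x_ig}/v_i\quad\text{for all }t .
\end{equation}

Equation \eqref{e:back} can also be written as $p\,\partial_t(e^{-t}u)=e^{-t}\sum_j\partial_j(\tau_jpu_j)$. Multiply by $\chi f$ and integrate in space and time. The term containing derivatives of $\chi$ is at most $CL\sum_j\av{\sigma_j|f|\mathbf 1\{|x|\ge R\}}$ in absolute value, which tends to zero. Hence
\[
\av{fg}-e^{-t}\av{fu(t)}=\int_0^te^{-s}A(s)\,ds .
\]
Because $\av f=0$ and $|u_j|\le L$, we have $|\av{fu(t)}|\le L\av{|f|\sum_j|x_j|}$ for all $t$. Thus $\av{fg}=\int_0^\infty e^{-s}A(s)\,ds$, and \eqref{e:low} gives \eqref{e:goal}.

\medskip\noindent
\emph{Step 4: the general case.} Consider one centered control and drop the index $j$, so that $p$ is now its density and $0\in I$. The function $h(x)=\int_x^\infty yp(y)\,dy$ is continuous and integrable on $\R$. It vanishes outside $I$ and equals $\sigma^2p$ on $I$. Solving $h'=-xh/\sigma^2$ gives
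\[
h=h(0)\,k,\qquad k(x)=\exp\Big(-\int_0^x\frac{y\,dy}{\sigma(y)^2}\Big)\quad\text{on }I .
\]
At a finite endpoint of $I$ the integral must diverge. The convex function $\sigma$ has a limit in $[0,\infty]$ there, so this limit is zero. Extending $\sigma$ by zero outside $I$ therefore gives a convex function on $\R$. We extend $k$ by zero as well.

The extended $\sigma$ is 1-Lipschitz. Otherwise $\sigma(y)\ge c|y|$ with $c>1$ far out in one tail. Then $k(x)$ would be at least a positive multiple of $|x|^{-1/c^2}$ in that tail, contradicting the integrability of $h$.

Let $\eta_n$ be a smooth probability density supported in $[-\frac1{2n},\frac1{2n}]$, and define
\[
\sigma^{(n)}=\Big(1-\frac1n\Big)\,\sigma*\eta_n+\frac1{2n}.
\]
This function is positive, convex and smooth, with bounded derivatives of every positive order. It converges to $\sigma$ locally uniformly and satisfies $\sigma^{(n)}\le\max(\sigma,1)$. Define $k_n$ and $\bar k$ by the formula for $k$, with $\sigma^{(n)}$ and $\max(\sigma,1)$ in place of $\sigma$. Then $k_n\le\bar k$, and $k_n\to k$ pointwise, using Fatou's lemma outside $I$.

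The function $\bar k$ is integrable. Indeed, in each tail either $\sigma$ is bounded and $\bar k$ has Gaussian decay, or $\sigma\to\infty$ and $\bar k$ is eventually a multiple of $k$. Consequently $\int k_n\to\int k$.

Put $q_n=k_n/(\sigma^{(n)})^2$ and $q=p/h(0)$. We have $xq_n=-k_n'$. Also $xk_n(x)\to0$ at $\pm\infty$, since $k_n$ is integrable and monotone on each half-line. Hence
\[
\int xq_n=0,\qquad\int_x^\infty yq_n(y)\,dy=k_n(x),\qquad\int x^2q_n=\int k_n\longrightarrow\int k=\int x^2q .
\]
So $q_n$, once normalized, is a centered density with finite variance and Stein kernel $(\sigma^{(n)})^2$. Since $q_n\to q$ on $I$ and $q=0$ elsewhere, dominated convergence gives $\int x^2(q-q_n)_+\to0$. Together with the last display, this gives $\int x^2|q_n-q|\to0$. The convergence is uniform near zero, so $\int(1+x^2)|q_n-q|\to0$.

Carry out this construction for every control. Steps 1--3 prove \eqref{e:goal} for the product of the normalized densities, and this product converges to the density of $X$ in $L^1((1+|x|^2)\,dx)$. Every integrand in \eqref{e:goal}, including those defining the $v_j$, grows at most quadratically. The inequality therefore passes to the limit. \qed

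\end{document}
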